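\documentclass{amsart}

\usepackage{amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Range}{Range}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{A Poisson Law for Random Non-Commutative Codes}
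\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Best and Lubotzky showed that a family of finite groups has good random codes
for some rate and some distance exactly when it has uniform polynomial
maximal-subgroup growth. We determine the success probability itself. As
$N\to\infty$, a random $N$-tuple in a finite group $G$ is $\delta$-robust with
probability $e^{-\Lambda}+o(1)$, where $\Lambda$ is an explicit sum over the
indices of the maximal subgroups. The error is uniform over all finite groups,
provided that $\delta$ stays a fixed amount above $0$ and below $1-1/q(G)$,
where $q(G)$ is the least index of a proper subgroup. For every family whose
generating ranks tend to infinity, we deduce a necessary and sufficient
condition for the Gilbert--Varshamov (GV) property at each given rate and
distance, and an exact formula for the GV rate below the Plotkin limit. With no
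assumption on the ranks, we determine the distance range and characterize the
strong GV property. The Poisson law relies on published consequences of the
classification of finite simple groups.
\end{abstract}

\maketitle

\section{Introduction}

Let $p$ be a prime. A $k$-dimensional linear code in $\bbF_p^N$ has
$(p^k-1)/(p-1)$ nonzero words up to scalars, and the Gilbert--Varshamov bound
for random codes is a union bound over these words. The words are not
independent. Nevertheless, Hao, Huang, Livshyts and Tikhomirov proved that the
minimum distance behaves as if they were.

\begin{theorem}[{\cite[Theorem~1.1]{HHLT}}]
\label{thm:HHLT}
Fix $p$, and let $k/N$ stay in a compact subset of $(0,1)$. The distribution
function of the minimum distance of a random $k$-dimensional subspace of
$\bbF_p^N$ is within $O(e^{-c\sqrt N})$ of that of the least weight among
$(p^k-1)/(p-1)$ independent uniform vectors, for some $c>0$.
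\end{theorem}

Chapman, Dinur and Lubotzky \cite{CDL} extended the notion of a code to
arbitrary groups. The columns of a generator matrix become a tuple of group
elements, and the words up to scalars become maximal subgroups. Random codes
of this kind were studied by Best and Lubotzky \cite{BL}, whose terminology we
use. In this paper codes are taken in nontrivial finite groups, and random
elements are uniform and independent unless stated otherwise.

\begin{definition}
The \emph{detection probability} $\delta(A;G)$ of a tuple $A\in G^N$ is the
minimum, over the proper subgroups of $G$, of the proportion of entries of $A$
outside the subgroup. The tuple is \emph{$\delta$-robust} if
$\delta(A;G)\geq\delta$. We write $P_G(N,\delta)$ for the probability that a
random $N$-tuple is $\delta$-robust.
\end{definition}

Let $\rk(G)$ be the least number of generators of $G$, let $m_s(G)$ count its
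maximal subgroups of index $s$, and let $q(G)$ be the least $s$ with
$m_s(G)>0$. The $s$-ary entropy function is
$H_s(x)=x\log_s(s-1)-x\log_sx-(1-x)\log_s(1-x)$.

\begin{definition}[GV families]
Let $\cG=(G_i)_{i\geq1}$ be a family of groups and let $0<\delta,\rho<1$. Put
$r_i=\rk(G_i)$, $N_i=\lceil r_i/\rho\rceil$, and
\[
\bbP_\cG(\delta,\rho):=\liminf_{i\to\infty}P_{G_i}(N_i,\delta).
\]
The family is \emph{$(\delta,\rho)$-GV} if this number is positive. The
\emph{GV rate} $R_\cG(\delta)$ is the supremum of the $\rho$ for which this
holds, and $\Range(\cG)$ is the supremum of the $\delta$ with
$R_\cG(\delta)>0$, where $\sup\emptyset=0$. The family is \emph{strong GV} if
$\Range(\cG)=1$.
\end{definition}

Put $q_\cG=\liminf q(G_i)$ and $\rk_\cG=\liminf r_i$, and read $1/\infty$ as
$0$. The family has \emph{uniform polynomial maximal-subgroup growth}
(\emph{uniform PMSG}) if there is an $\alpha$ such that
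$m_s(G_i)\leq s^{\alpha r_i}$ for all $s$ and all large $i$. The infimum of
such $\alpha\geq1$ is denoted by $\mu_\cG$. The main theorem of \cite{BL} on
finite groups is the following.

\begin{theorem}[{\cite[Theorems~1.8 and~4.7]{BL}}]
\label{thm:BL}
A family is $(\delta,\rho)$-GV for some $\delta$ and $\rho$ if and only if it
has uniform PMSG, and then $R_\cG(\delta)>0$ for $0<\delta<1-1/q_\cG$. If also
$\rk_\cG=\infty$, then for these $\delta$, with $H_\infty(\delta)=\delta$,
\[
\frac{1-H_{q_\cG}(\delta)}{\mu_\cG}\leq R_\cG(\delta)\leq
\frac{1-\delta}{\mu_\cG}.
\]
\end{theorem}

The two bounds differ whenever $q_\cG<\infty$. In that case \cite{BL} finds
the exact rate for the direct powers of a simple group. Our aim is to extend
the independence phenomenon of Theorem~\ref{thm:HHLT} to all finite groups,
and thereby to decide for which pairs $(\delta,\rho)$ a family is GV.

\subsection{The Poisson law}

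A tuple fails to be $\delta$-robust when some maximal subgroup contains more
than $(1-\delta)N$ of its entries. The expected number of such subgroups is
\[
\Lambda_G(N,\delta):=\sum_{s\geq2}m_s(G)\,
\bbP\bigl[\Bin(N,1/s)>(1-\delta)N\bigr].
\]

\begin{theorem}[Poisson law]
\label{thm:poisson}
For every $\eps>0$,
\[
\sup_{G,\delta}\,
\bigl|P_G(N,\delta)-e^{-\Lambda_G(N,\delta)}\bigr|
\xrightarrow[N\to\infty]{}0,
\]
where the supremum is over all nontrivial finite groups $G$ and all $\delta$
with $\eps\leq\delta\leq1-1/q(G)-\eps$.
\end{theorem}

Nothing is assumed about the order, the rank or the composition factors of
$G$. In this range of distances, the success probability of a long random code
therefore depends asymptotically only on the numbers $m_s(G)$.

For $G=\bbF_p^k$ with $p$ fixed, this is the phenomenon of
Theorem~\ref{thm:HHLT}. That theorem also holds over fields of prime power
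order and has an explicit error term; we do not make our error explicit. Over
growing fields, a Poisson law for the probability that a random linear code is
MDS was proved at vanishing rate in \cite{ABC} and at every rate in
\cite{MDS}. We know of no earlier law of this kind for codes in nonabelian
groups.

\subsection{Random codes in families of finite groups}

Put $\Lambda_\cG(\delta,\rho):=\limsup_i\Lambda_{G_i}(N_i,\delta)$. The next
theorem covers every pair $(\delta,\rho)$, including the critical rate and the
Plotkin limit $\delta=1-1/q_\cG$.

\begin{theorem}[Exact GV characterization]
\label{thm:char}
Suppose that $\rk_\cG=\infty$, and let $0<\delta,\rho<1$. Then $\cG$ is
$(\delta,\rho)$-GV if and only if
\[
\delta\leq1-1/q_\cG\qquad\text{and}\qquad\Lambda_\cG(\delta,\rho)<\infty.
\]
If $\delta<1-1/q_\cG$, then
$\bbP_\cG(\delta,\rho)=e^{-\Lambda_\cG(\delta,\rho)}$.
\end{theorem}

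For $0<\delta<1-1/q(G)$, define the entropy-weighted growth exponent
\[
\cM_\delta(G):=\max_{s:\,m_s(G)>0}\frac{\log_sm_s(G)}{1-H_s(\delta)}.
\]

\begin{theorem}[Exact GV rate]
\label{thm:rate}
Suppose that $\rk_\cG=\infty$ and $0<\delta<1-1/q_\cG$. Then
\[
R_\cG(\delta)=\liminf_{i\to\infty}\frac{\rk(G_i)}{\cM_\delta(G_i)}.
\]
Moreover, $\bbP_\cG(\delta,\rho)$ equals $1$ for $\rho<R_\cG(\delta)$ and $0$
for $\rho>R_\cG(\delta)$.
\end{theorem}

When $\rk_\cG$ and $q_\cG$ are both finite, \cite{BL} gives a lower bound for
the range and shows that the strong GV property may hold or fail. Both
questions can be answered for all families. Let $\delta^*(G)$ be the supremum
of $\delta(A;G)$ over all tuples $A$. Let $n(G)$ be the least order of a
noncyclic quotient of $G$, with $n(G)=\infty$ for cyclic $G$. Finally, put
\[
q^\infty_\cG:=\lim_{r\to\infty}\inf\{q(G_i):r_i\geq r\},
\qquad\text{where }\inf\emptyset=\infty.
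\]

\begin{theorem}[Range and strong GV]
\label{thm:range}
Let $\cG$ be any family of nontrivial finite groups.
\begin{enumerate}
\item If $\cG$ has uniform PMSG, then
$\Range(\cG)=\min\{\liminf_i\delta^*(G_i),\,1-1/q^\infty_\cG\}$.
\item The family is strong GV if and only if it has uniform PMSG,
$q^\infty_\cG=\infty$, and $n(G_i)\to\infty$.
\end{enumerate}
\end{theorem}

We do not determine the exact rate when $\rk_\cG<\infty$. Already for the
constant family $G_i=\bbF_p^k$, this amounts to finding the shortest linear
code of dimension $k$ and normalized distance at least $\delta$.
Table~\ref{tab:summary} compares our results with those of \cite{BL}.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Question & Our assumptions & In \cite{BL} & Here\\
\midrule
$\bbP_\cG(\delta,\rho)$ & $\rk_\cG=\infty$, $\delta<1-1/q_\cG$
 & $0$ or $1$ in certain ranges & $e^{-\Lambda_\cG(\delta,\rho)}$\\
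$(\delta,\rho)$-GV & $\rk_\cG=\infty$
 & criterion for some pair & criterion for each pair\\
$R_\cG(\delta)$ & $\rk_\cG=\infty$, $\delta<1-1/q_\cG$
 & bounds, equal if $q_\cG=\infty$ & $\liminf r_i/\cM_\delta(G_i)$\\
Range, strong GV & none
 & known if $\rk_\cG$ or $q_\cG$ is $\infty$ & all families\\
\bottomrule
\end{tabular}
\medskip
\caption{The results for general families.}
\label{tab:summary}
\end{table}

As an application, we compute the GV rate for the direct powers of any
nonperfect group, below the Plotkin limit. We also show that at the critical
rate the success probability can take any value in $(0,1)$.

The proof of Theorem~\ref{thm:poisson} uses three known ideas. We reveal the
tuple along a chief series, as in Gasch\"utz's work on generation \cite{Gas}.
We use the independence of maximal subgroups with different cores, as in
\cite{MS,Lub}. On abelian chief factors we compute moments by separating
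linearly independent words from dependent ones, as in \cite{HHLT}. The main
new step concerns maximal subgroups with the same core. Their number is not
bounded in terms of $N$, and we must show that they rarely spoil the code
together.

Section~\ref{sec:prelim} contains probability estimates and the quoted results
on simple groups. Section~\ref{sec:primitive} treats maximal subgroups with a
common core. Theorems~\ref{thm:poisson}--\ref{thm:range} are proved in
Section~\ref{sec:finite}, and Section~\ref{sec:examples} contains the
examples.

\section{Preliminaries}
\label{sec:prelim}

Until the end of Section~\ref{subsec:poisson}, we fix $\eps>0$ and let $N$ and
$t$ be integers with
\[
\eps\leq\tau:=t/N\leq1-\eps.
\]
The notation $o(\cdot)$ refers to $N\to\infty$. It is uniform in $t$ and in
all groups and subgroups involved, and may depend on parameters declared to be
fixed. The letter $A$ denotes a random $N$-tuple. A subgroup is \emph{heavy}
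if it contains at least $t$ entries of $A$. A subgroup of index $s$ is heavy
with probability
\[
p_s:=\bbP[\Bin(N,1/s)\geq t].
\]
An integer $s\geq2$ is \emph{admissible} if $1/s+\eps\leq\tau$. A group is
\emph{quickly generated} if $t$ random elements generate it with probability
at least $1-e^{-\sqrt N}$. This property passes to quotients.

\begin{lemma}[Binomial estimates]
\label{lem:binomial}
\leavevmode
\begin{enumerate}
\item For each $\gamma>0$ there is a $c>0$ such that
$\bbP[\Bin(n,1/s)\geq n/s+\gamma N]\leq s^{-cN}$ for all $n\leq N$ and
$s\geq2$. In particular, $p_s\leq s^{-cN}$ for admissible $s$, with
$c=c(\eps)$.
\item If $s$ is admissible and $s'\geq s$, then
$p_{s'}\leq(s/s')^{\eps N}p_s$.
\item If $s$ is admissible, then $s^{-t}\leq(1+\eps)^{-\eps N}p_s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The probability in (1) is at most $2^Ns^{-\gamma N}$ by a union bound, which
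suffices for $s\geq2^{2/\gamma}$. For smaller $s$, use Hoeffding's bound
$e^{-2\gamma^2N}$.

For $z\geq t$ and $0<x\leq1/s$, the logarithmic derivative of
$x^z(1-x)^{N-z}$ is $(z-Nx)/(x(1-x))\geq\eps N/x$. Integrating from $1/s'$ to
$1/s$ proves (2) term by term.

For (3), put $w=N-t$, so that $\eps N\leq w\leq(1-1/s-\eps)N$. Then
\[
s^tp_s\geq\binom Nw(1-1/s)^w\geq\Bigl(\frac{N(1-1/s)}{w}\Bigr)^w
\geq(1+\eps)^{\eps N}.\qedhere
\]
\end{proof}

Conditioning on a subgroup being heavy can be replaced by a product measure,
at a polynomial cost.

\begin{lemma}[Tilting]
\label{lem:tilt}
Let $M<G$ have admissible index $s$, and put $\theta=(\tau-1/s)/(1-1/s)$, so
that $\eps\leq\theta\leq1-\eps$. Let $\mu$ be the law of an element that is
uniform in $M$ with probability $\theta$ and uniform in $G$ otherwise. Then
$\bbP[A\in E\mid M\text{ is heavy}]\leq(N+1)\mu^N(E)$ for every
$E\subseteq G^N$.
\end{lemma}

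\begin{proof}
We have $\mu(M)=\tau$, and $t$ is a mode of $\Bin(N,\tau)$. Hence the set
$\Sigma$ of tuples with exactly $t$ entries in $M$ has
$\mu^N(\Sigma)\geq1/(N+1)$. The $\mu^N$-mass of a tuple is an increasing
function of its number of entries in $M$. So every tuple making $M$ heavy has
mass at least $1/((N+1)|\Sigma|)$, while its conditional probability is at
most $1/|\Sigma|$.
\end{proof}

\begin{lemma}[Independence; cf.\ \cite{MS,Lub}]
\label{lem:indep}
Let $K\trianglelefteq G$ and let $M$ be a maximal subgroup not containing $K$.
The event that $M$ is heavy is independent of the image of $A$ in $G/K$. In
particular, two maximal subgroups with different cores are heavy
independently.
\end{lemma}

\begin{proof}
Since $MK=G$, the subgroup $M$ meets every coset of $K$ in the same
proportion. If two maximal subgroups have different cores, then one of them
does not contain the core of the other.
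\end{proof}

The classification of finite simple groups enters through the following
results and through Lemma~\ref{lem:least-index}.

\begin{theorem}
\label{thm:inputs}
There is an absolute integer $a\geq2$ for which the following hold.
\begin{enumerate}
\item A finite group has at most $s^a$ core-free maximal subgroups of index
$s$.
\item A maximal subgroup of an almost simple group has at most $s^a$ maximal
subgroups of index $s$.
\item An almost simple group with socle $S$ has a core-free maximal subgroup
of index at most $q(S)^2$, and $q(S)^2<|S|$.
\item A simple group $S$ of Lie type has a Sylow subgroup of order at least
$|S|^{1/3}$.
\end{enumerate}
\end{theorem}

Part (1) is due to Pyber; see \cite{Lub} and \cite[Theorem~1.4]{LPS}. Part (2)
is due to Burness, Liebeck and Shalev \cite{BLS}. It follows from their
Theorem~3, which bounds the number $\nu$ of random elements needed to generate
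such a subgroup with probability $1/e$, and from the inequality
$m_s\leq s^{\nu+3.5}$ of \cite{Lub}. Part (3) is \cite[Theorem~A]{BEJ}. For
(4), see \cite{KLST}.

\section{Random Codes in Primitive Groups}
\label{sec:primitive}

In this section $L$ is a primitive group and $B$ is a minimal normal subgroup
of $L$. Let $\cC$ be the set of core-free maximal subgroups of $L$, and let
$\ell$ be the least index of a member of $\cC$. We will show that a heavy
member of $\cC$ is usually the only one.

By Baer's theorem \cite[Theorem~1.1.7]{BE}, $L$ has one of three types. In
type I, $B$ is abelian and is the only minimal normal subgroup. In type II,
$B$ is nonabelian and is the only minimal normal subgroup. In type III, there
are exactly two minimal normal subgroups, $B$ and $B^*=C_L(B)$, both
nonabelian. In types I and III, every member of $\cC$ complements every
minimal normal subgroup, so $\ell=|B|$.

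\begin{lemma}
\label{lem:transitive}
In types I and III, the group $\Gamma$ of automorphisms of $L$ preserving
every coset of $B$ is transitive on $\cC$.
\end{lemma}

\begin{proof}
Let $M,M'\in\cC$. In type I, $M'=\{f(x)x:x\in M\}$ for a cocycle $f:M\to B$,
and $bx\mapsto bf(x)x$ is the required automorphism.

In type III, put $U=M\cap BB^*$. The retractions onto $M$ with kernels $B$ and
$B^*$ identify $L$ with $\{(x,y)\in M\times M:xU=yU\}$. Here $M$ becomes the
diagonal, $B=1\times U$, and $B^*=U\times1$. As $M'$ complements both $B$ and
$B^*$, it is the graph of an automorphism $\alpha$ of $M$ preserving every
coset of $U$. Take $(x,y)\mapsto(x,y^\alpha)$.
\end{proof}

In type II we use the standard description underlying the O'Nan--Scott
theorem; see \cite[Section~1.1]{BE}. Write $B=S_1\times\dots\times S_n$ with
$S_i\cong S$ simple, and put $X_i=N_L(S_i)/C_L(S_i)$. Let $M\in\cC$ and
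$U=M\cap B$. Since $MB=L$, the group $M$ is transitive on the factors and
$[L:M]=[B:U]$. The subgroup $U$ is maximal among the proper $M$-invariant
subgroups of $B$. If $U\neq1$, then $M=N_L(U)$, and there are two
possibilities.

\begin{itemize}
\item \emph{Product type.} Here $U=R_1\times\dots\times R_n$ with $1<R_i<S_i$.
The image $T_i$ of $N_M(S_i)$ in $X_i$ is a core-free maximal subgroup, with
$T_i\cap S_i=R_i$. If its index is $v$, then $[L:M]=v^n$.
\item \emph{Diagonal type.} Here $U=\prod_{\beta\in\cP}D_\beta$, where $\cP$
is an $L$-invariant partition of $\{1,\dots,n\}$ into blocks of size at least
$2$, and $D_\beta\cong S$ is a full diagonal subgroup of
$\prod_{i\in\beta}S_i$.
\end{itemize}

\begin{lemma}
\label{lem:least-index}
There is an absolute constant $0<\eta\leq1/6$ such that, in type II,
$\ell\leq q(S)^{2n}$ and $\ell\leq|B|^{1-2\eta}$.
\end{lemma}

\begin{proof}
Suppose that the $S_1$-class of a subgroup $1<R<S_1$ is $X_1$-invariant.
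Choose an $L$-conjugate of $R$ in each $S_i$. The $B$-class of their product
is $L$-invariant. By the Frattini argument, the normalizer of the product is a
proper supplement to $B$ of index at most $[S_1:R]^n$. A maximal subgroup
containing it is core-free, so $\ell\leq[S_1:R]^n$.

For the first bound, take for $R$ the intersection with $S_1$ of the subgroup
in Theorem~\ref{thm:inputs}(3). For the second, take $R=A_{m-1}$ if $S=A_m$
with $m\geq7$, and a Sylow subgroup of largest order otherwise. Then $R\neq1$
always, and $|R|\geq|S|^{1/3}$ for all but finitely many $S$.
\end{proof}

In all three types, call $M\in\cC$ \emph{large} if
$[L:M]\leq\ell^{1+\eta}$. In type II a large subgroup satisfies
$|M\cap B|\geq|B|^\eta$, so it is of product or diagonal type. The following
proposition is the group-theoretic core of the paper. Note that $k$ random
elements need not generate $M$, since nothing is assumed about $\rk(M)$.

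\begin{proposition}[Overgroups of a random subgroup]
\label{prop:overgroups}
Let $M\in\cC$ be large. Let $Y$ be generated by random elements
$y_1,\dots,y_k$ of $M$, and let $g$ be an independent random element of $L$.
Then, with absolute implied constants and an absolute $c>0$,
\begin{align}
\bbP[\,YB=L\text{ and }Y\leq M'\text{ for some large }M'\neq M\,]
 &=O(e^{-ck}),\label{eq:over1}\\
\bbP[\,\langle Y,g\rangle\leq M'\text{ for some large }M'\neq M\,]
 &=O(e^{-ck}+\ell^{-1/2}).\label{eq:over2}
\end{align}
\end{proposition}

\begin{proof}
We may assume that $k$ exceeds any given absolute constant. Put
$Y_j=\langle y_1,\dots,y_j\rangle$.

\medskip\noindent\emph{Types I and III.}
If $YB=L$ then $Y=M$, so the event in \eqref{eq:over1} is empty. For $x\in M$
and $\alpha\in\Gamma$, the only element of $M^\alpha\cap xB$ is $x^\alpha$.
Hence $Y\leq M^\alpha$ if and only if $\alpha\in C_\Gamma(Y)$. Similarly, the
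stabilizer of $M$ in $\Gamma$ is $C_\Gamma(M)$, and its index is
$|\cC|\leq\ell^a$.

For $x\in M$, let $\phi_j(x)$ be the size of the $C_\Gamma(Y_j)$-orbit of $x$.
It is nonincreasing in $j$, and
\[
\phi_j(xx')\leq\phi_j(x)\phi_j(x'),\qquad
\prod_{j=0}^{k-1}\phi_j(y_{j+1})=[\Gamma:C_\Gamma(Y)]\leq\ell^a.
\]
Suppose that $\phi_j(x_0)>\ell^{1/2}$ for some $x_0$. For each $x\in M$, one
of $\phi_j(x)$ and $\phi_j(x^{-1}x_0)$ then exceeds $\ell^{1/4}$. So
$\phi_j(y_{j+1})>\ell^{1/4}$ with conditional probability at least $1/2$. By
the product formula, this inequality holds for fewer than $4a$ values of $j$.
Therefore
\[
\bbP[\max_x\phi_k(x)>\ell^{1/2}]\leq\bbP[\Bin(k,1/2)<4a]=O(e^{-ck}).
\]
By Lemma~\ref{lem:transitive}, the union of the members of $\cC$ containing
$Y$ meets the coset $xB$ in exactly $\phi_k(x)$ elements. Since $|B|=\ell$,
this proves \eqref{eq:over2}.

\medskip\noindent\emph{Type II, with $M$ and $M'$ not both of product type.}
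We use primes for the data attached to $M'$. Call $M'$ \emph{far} if
$[U:U\cap U']\geq|U|^{1/80}$. Call it \emph{near} if $M$ and $M'$ are diagonal
with the same partition, having $h$ blocks say, and $D_\beta\neq D'_\beta$ for
fewer than $h/10$ blocks. We claim that every large $M'\neq M$ in the present
case is far or near.

If $M$ is of product type, then $M'$ is diagonal. An element of $U'$ is
determined by one coordinate in each block, so
$|U\cap U'|\leq|R_1|^{n/2}=|U|^{1/2}$.

Now let $M$ be diagonal with $h$ blocks, so that $|U|=|S|^h$. Then
$|S|^{n/2}\leq[L:M]\leq\ell^2\leq q(S)^{4n}$, whence $q(S)\geq|S|^{1/8}$. If
$M'$ is of product type, or is diagonal with $\cP'=\cP$ and is not near, then
$U\cap U'=\prod_\beta(D_\beta\cap U')$ and at least $h/10$ of these factors
are proper in $D_\beta$. Thus $[U:U\cap U']\geq q(S)^{h/10}\geq|U|^{1/80}$.

It remains to consider $\cP'\neq\cP$. The partition $\cP'$ does not refine
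$\cP$, since otherwise the product of the projections of $U$ to the blocks of
$\cP'$ would be an $M$-invariant subgroup strictly between $U$ and $B$. So the
join of $\cP$ and $\cP'$ is an invariant partition with at most $h/2$ blocks.
An element of $U\cap U'$ is determined by one coordinate in each of them, and
$|U\cap U'|\leq|U|^{1/2}$. This proves the claim.

We have $|\cC|\leq|B|^{a+1}$ and $[M:M\cap M']\geq[U:U\cap U']$. Hence $Y$
lies in a far subgroup with probability at most
$|B|^{a+1-\eta k/80}=O(e^{-ck})$.

If $M'$ is near, then $M\cap M'$ preserves the nonempty proper set of blocks
on which $U$ and $U'$ differ. So near subgroups do not contribute to
\eqref{eq:over1}. To count them, choose $\beta_0$ with
$D_{\beta_0}=D'_{\beta_0}$. Given $\beta$, choose $x\in M$ taking $\beta_0$ to
$\beta$, and write $x=x'b$ with $x'\in M'$ and $b\in B$. Then
$D_\beta=(D'_\beta)^b$. With $s=[L:M]\geq60^h$, each $D_\beta$ has at most
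$s^{1/h}$ conjugates under $B$. There are therefore at most
$2^hs^{1/10}\leq s^{1/2}$ near subgroups. All have index $s$, so $g$ lies in
one of them with probability at most $\ell^{-1/2}$.

\medskip\noindent\emph{Type II, with $M$ and $M'$ both of product type.}
A subgroup $M'\geq Y$ of product type is determined by the choice of $T'_i$
for one $i$ in each $Y$-orbit on the factors. Let $T_Y\leq T_1$ be the image
of $N_Y(S_1)$ in $X_1$. If $Y\leq M'$, then $T_Y\leq T'_1$. Consequently,
\begin{equation}
\label{eq:unique}
\text{if $Y$ is transitive and $T_Y=T_1$, then no $M'\neq M$ of product type
contains $Y$.}
\end{equation}

For \eqref{eq:over1}, condition on the cosets $Uy_j$. They determine whether
$YB=L$, and we assume that this holds. Then $Y$ is transitive and $YU=M$, so
$T_YR_1=T_1$. Write $y_j=u_jx_j$, where $x_j\in M$ is fixed and
$u_j=(u_{j1},\dots,u_{jn})$ is uniform in $U$. The Schreier graph of the $y_j$
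on the factors is now fixed and connected, with $kn$ edges $(i,j)$. Label the
edge $(i,j)$ by the isomorphism $S_i\to S_i^{y_j}$ induced by $y_j$. This
label depends only on $u_{ji}$.

Fix a spanning tree and condition also on its labels. Each of the remaining
$kn-n+1\geq k$ edges, together with paths in the tree, gives a closed walk at
$S_1$. The composites of the labels along these walks belong to $T_Y$. They
are independent, and each is uniform in a coset of $R_1$ in $T_1$. If
$T_Y\neq T_1$, they all lie in a maximal subgroup $J$ of $T_1$ with
$JR_1=T_1$. Such a $J$ meets each coset of $R_1$ in proportion $1/[T_1:J]$.
By Theorem~\ref{thm:inputs}(2), the probability that $T_Y\neq T_1$ is at most
$\sum_{v\geq2}v^{a-k}=O(2^{-k})$. With \eqref{eq:unique}, this proves
\eqref{eq:over1}.

For \eqref{eq:over2}, suppose first that $n\leq8a$. A nonempty proper set of
factors is preserved by $y_j$ with probability at most $1/2$, so $Y$ is
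intransitive with probability at most $2^{n-k}$. Except with probability
$O(e^{-ck})$, at least $k/(2n)$ of the $y_j$ normalize $S_1$. Given which ones
do, their images are independent and uniform in $T_1$. By
Theorem~\ref{thm:inputs}(2), these images generate $T_1$ except with
probability $O(e^{-ck})$. Now \eqref{eq:unique} applies.

Suppose finally that $n>8a$. We use an orbit-merging argument familiar from
permutation group algorithms \cite{Ser}. Let $\omega_j$ be the number of
orbits of $Y_j$ on the factors. If $\omega_j\geq2$, then $y_{j+1}$ merges each
given orbit with another with probability at least $1/2$. Hence
$\bbE[\omega_{j+1}-1\mid Y_j]\leq\frac34(\omega_j-1)$. By Markov's inequality,
$\omega_k\leq1+n/(8a)\leq n/(4a)$ except with probability at most
$8a(3/4)^k$. When this holds, Theorem~\ref{thm:inputs}(1) shows that $Y$ lies
in at most $v^{a\omega_k}\leq v^{n/4}$ subgroups of product type and index
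$v^n$. The probability that $g$ lies in one of them, for some $v$, is at most
\[
\sum_{v^n\geq\ell}v^{-3n/4}\leq\ell^{-1/2}\sum_{v\geq2}v^{-n/4}
\leq\ell^{-1/2}.\qedhere
\]
\end{proof}

We now return to the random tuple.

\begin{proposition}[Heavy subgroups are isolated]
\label{prop:isolated}
Suppose that $\ell$ is admissible. Let $W$ be the number of heavy members of
$\cC$, and put $\lambda=\bbE W$. Then $\lambda=o(1)$. If $L/B$ is quickly
generated, then
\[
\bbE[W\one_{\{W\geq2\}}]=o(\lambda).
\]
\end{proposition}

\begin{proof}
We have $p_\ell\leq\lambda\leq\sum_{s\geq2}s^{a-cN}=o(1)$. The expectation in
question is the sum over $M\in\cC$ of the probability that $M$ and some
$M'\in\cC\setminus\{M\}$ are both heavy.

There are at most $\ell^{2a+2}$ large subgroups. For $s>\ell^{1+\eta}$,
Lemma~\ref{lem:binomial}(2) gives $p_s\leq s^{-\eps\eta N/2}p_\ell$. So the
cases in which $M$ or $M'$ is not large contribute at most
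\[
(1+\ell^{2a+2})\sum_{s>\ell^{1+\eta}}s^ap_s
\leq2p_\ell\sum_{s\geq2}s^{3a+2-\eps\eta N/2}=o(\lambda).
\]
We may therefore restrict to large $M$ and $M'$.

Suppose that $\ell\leq e^{\sqrt N}$. Let $M\neq M'$ have indices $s\leq s'$.
The measure $\mu$ attached to $M$ in Lemma~\ref{lem:tilt} satisfies
\[
\mu(M')\leq\theta/2+(1-\theta)/s=\tau-\theta/2\leq\tau-\eps/2.
\]
By that lemma and Hoeffding's inequality, both subgroups are heavy with
probability at most $p_\ell(N+1)e^{-\eps^2N/2}$. There are at most
$e^{(4a+4)\sqrt N}$ pairs, so their total contribution is $o(\lambda)$.

Suppose that $\ell>e^{\sqrt N}$, and condition on a given large $M$ being
heavy. It contains more than $t$ entries with conditional probability at most
$N/\ell$. Up to reordering and an error of $2N/\ell$ in total variation, $A$
therefore consists of $t$ random elements $y_i$ of $M$ and $N-t$ random
elements $g_i$ of $L$. The probability that some member of $\cC$ contains
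$a+2$ of the $g_i$ is at most $N^{a+2}\sum_{s\geq\ell}s^{-2}=o(1)$.

Outside this event, a heavy $M'$ contains $j$ of the $g_i$ and $t-j$ of the
$y_i$, for some $j\leq a+1$. There are $O(N^{2a+2})$ choices of these entries.
For each choice with $j\geq1$, \eqref{eq:over2} bounds the probability that a
large $M'\neq M$ contains them by $O(e^{-c\eps N}+e^{-\sqrt N/2})$. For $j=0$,
the images of the $y_i$ in $L/B$ are uniform, so they generate $L/B$ with
probability $1-o(1)$, and \eqref{eq:over1} applies. Thus, given that $M$ is
heavy, another large subgroup is heavy with probability $o(1)$. Summing over
$M$ completes the proof.
\end{proof}

\section{Random Codes in Finite Groups}
\label{sec:finite}

\subsection{The Poisson law}
\label{subsec:poisson}

We first treat abelian and nonabelian chief factors separately. The maximal
subgroups attached to an abelian chief factor are zero sets of cocycles. We
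call a cocycle \emph{heavy} if it vanishes on at least $t$ entries of $A$.

\begin{lemma}[Abelian chief factors]
\label{lem:abelian}
Fix $\Lambda_1>0$. Let $V$ be an irreducible $G$-module of admissible order
$s$, and put $C=C_G(V)$ and $\bbF=\End_G(V)$. Suppose that $G/C$ is quickly
generated. Let $\Phi$ be a set of cocycles $G\to V$, none vanishing
identically on $C$ and no two proportional over $\bbF$, such that
$\lambda:=|\Phi|p_s\leq\Lambda_1$. Then
\[
\bbP[\text{no member of }\Phi\text{ is heavy}]=e^{-\lambda}+o(1).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the $\bbF$-space of cocycles vanishing on $C$. Call cocycles
$f_1,\dots,f_m$ \emph{free} if they are linearly independent modulo $Z$. Their
restrictions to $C$ are then independent $G$-equivariant homomorphisms. The
joint image of $C$ is a submodule of $V^m$ killed by no nonzero module map
$V^m\to V$, so it is $V^m$. Thus
\begin{equation}
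\label{eq:onto}
G\longrightarrow V^m\rtimes G/C,\qquad
g\longmapsto(f_1(g),\dots,f_m(g);gC)
\end{equation}
is an epimorphism. In particular, all the $f_i$ are heavy with probability
$p_s^m$.

For $m=1$, the target is primitive of type I. Its core-free maximal subgroups
correspond bijectively to the elements $z\in Z$, and pull back to the zero
sets of the cocycles $f_1+z$. Hence $|Z|\leq s^a$. We say that a cocycle
\emph{depends} on $f_1,\dots,f_m$ if it has the form $\sum c_if_i+z$ with
$c_i\in\bbF$ and $z\in Z$. There are at most $s^{m+a}$ such cocycles.

\medskip\noindent\emph{Claim. Fix $m$, and condition on free
$f_1,\dots,f_m\in\Phi$ being heavy. With probability $1-o(1)$, no other member
of $\Phi$ that depends on them is heavy.}

\smallskip
Let $e_i\in V^N$ be the word of values of $f_i$ on $A$. By \eqref{eq:onto},
under this conditioning the image of $A$ in $G/C$ is uniform, and the $e_i$
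are independent of it and of each other. Each $e_i$ is uniform among the words
with at least $t$ zeros.

A dependent member with exactly one nonzero coefficient $c_i$, other than
$f_i$ itself, is proportional to $f_i+z$ with $z\neq0$. Apply
Proposition~\ref{prop:isolated} to $V\rtimes G/C$. By
Lemma~\ref{lem:transitive}, the probability $\bbP[W\geq2\mid M\text{ heavy}]$
in that group is the same for all $M\in\cC$. It therefore equals
$\bbE[W\one_{\{W\geq2\}}]/\bbE W=o(1)$. This disposes of these members.

For members with at least two nonzero coefficients, fix the image of $A$ in
$G/C$ and apply Lemma~\ref{lem:tilt} to $0<V$. At the cost of a factor
$(N+1)^m$, we may assume that each coordinate of each $e_i$ is independently
\emph{frozen} at $0$ with probability $\theta$, and is uniform otherwise.
Except with probability at most $m^2e^{-\eps^4N/2}$, any two of the words have
at most $(\theta^2+\eps^2/2)N$ common frozen positions. Condition on frozen
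sets with this property, and suppose for instance that $c_1,c_2\neq0$. Outside
the common frozen positions of $e_1$ and $e_2$, the values of $\sum c_if_i+z$
are independent and uniform. Even if all the common frozen positions are
counted as zeros, the expected proportion of zeros is at most
\[
\frac1s+\Bigl(1-\frac1s\Bigr)\theta^2+\frac{\eps^2}2
=\tau-\Bigl(\tau-\frac1s\Bigr)(1-\theta)+\frac{\eps^2}2
\leq\tau-\frac{\eps^2}2.
\]
By Lemma~\ref{lem:binomial}(1), this cocycle is heavy with probability at most
$s^{-cN}$. The total is $(N+1)^m(m^2e^{-\eps^4N/2}+s^{m+a-cN})=o(1)$, which
proves the claim.

\medskip
Let $W$ now count the heavy members of $\Phi$, and let $F_m$ count the ordered
free $m$-tuples of heavy members. The number of free $m$-tuples in $\Phi$ lies
between $\max\{0,|\Phi|-s^{m+a}\}^m$ and $|\Phi|^m$. Since $s^{m+a}p_s=o(1)$,
we obtain $\lambda^m-o(1)\leq\bbE F_m\leq\lambda^m$ for fixed $m$.

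Let $\cE$ be the event that the set of all heavy members is free, and fix
$h\geq1$. Outside $\cE$, extend a free heavy $m$-tuple to a maximal one.
Either at least $h$ members are added, giving at least $h!$ ordered extensions
of length $m+h$, or the extension is shorter and another heavy member depends
on it. By the claim, for each fixed $m\geq0$,
\[
\bbE[F_m\one_{\cE^c}]\leq\frac{\lambda^{m+h}}{h!}
+o(1)\sum_{j<h}\lambda^{m+j}.
\]
As $h$ is arbitrary, the left side is $o(1)$. The case $m=0$ gives
$\bbP[\cE]=1-o(1)$. For $m\geq1$, the $m$th factorial moment of $W\one_\cE$ is
$\bbE[F_m\one_\cE]=\lambda^m+o(1)$. Along any sequence of instances with
$N\to\infty$ and $\lambda$ convergent, the method of moments shows that
$W\one_\cE$, and hence $W$, converges to the Poisson law with mean
$\lim\lambda$. Compactness of $[0,\Lambda_1]$ gives the uniform statement.
\end{proof}

A nonabelian chief factor cannot account for many maximal subgroups unless the
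quotient above it accounts for many more. This is a counting form of the
equivalence of nonabelian chief factors studied in \cite{JL}.

\begin{lemma}[Nonabelian chief factors]
\label{lem:nonabelian}
Let $V$ be a nonabelian minimal normal subgroup of $G$, and put $C=C_G(V)$.
Let $K_1,\dots,K_k$ be the cores, other than $C$, of the maximal subgroups not
containing $V$. Every maximal subgroup with core $K_i$ has index $|V|$, and
$m_{|V|}(G/V)\geq\binom k2$.
\end{lemma}

\begin{proof}
Let $M_i$ have core $K_i$. Since $K_i\cap V=1$, we have $K_i<C$, and $C/K_i$
is the centralizer of $VK_i/K_i$. So $G/K_i$ has type III. It follows that
$M_i$ complements $V$, that $M_iC=G$, and that $M_i\cap C=K_i$.

The group $L=G/C$ has the unique minimal normal subgroup $B=VC/C$. Define
$\pi_i:G\to L$ by $\pi_i(vx)=xC$ for $v\in V$ and $x\in M_i$. These
epimorphisms agree modulo $B$. Their kernels $VK_i$ have equal order and are
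distinct, because $VK_i\cap C=K_i$. For $i\neq j$, the subgroup
$\pi_j(\ker\pi_i)\leq B$ is thus nontrivial and normal in $L$, so it equals
$B$. Hence $(\pi_i,\pi_j)$ maps $G$ onto $\{(x,y)\in L^2:xB=yB\}$. The minimal
normal subgroups of this group are $B\times1$ and $1\times B$, and its
diagonal is a core-free maximal subgroup of index $|V|$. Therefore
$\{g:\pi_i(g)=\pi_j(g)\}$ is a maximal subgroup of index $|V|$ containing $V$.
It determines $\{\ker\pi_i,\ker\pi_j\}$, and hence $\{i,j\}$.
\end{proof}

We prove the Poisson law relative to a quotient of bounded order. The extra
generality is needed at the Plotkin limit. The \emph{mass} of a set of maximal
subgroups is the expected number of its heavy members.

\begin{theorem}[Relative Poisson law]
\label{thm:relative}
Fix $d\geq1$. Let $K\trianglelefteq G$ have index at most $d$. Suppose that
all maximal subgroups not containing $K$ have admissible index, and let
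$\Lambda$ be their mass. Then
\[
\bbP[\text{no maximal subgroup is heavy}]
=\bbP[\text{no maximal subgroup containing $K$ is heavy}]\,e^{-\Lambda}+o(1).
\]
\end{theorem}

\begin{proof}
Let $K=K_0>K_1>\dots>K_r=1$ be part of a chief series of $G$. The \emph{level}
of a maximal subgroup $M\not\geq K$ is the least $j$ with $K_j\leq M$. Divide
these subgroups into \emph{classes} according to their cores. Each class lies
in one level, and has mass $o(1)$ by Proposition~\ref{prop:isolated}.

Fix $\Lambda_0>0$, and list the classes in order of nondecreasing level. Let
$\cF$ be the union of the shortest initial segment of mass greater than
$\Lambda_0$, or of all the classes if there is no such segment. For large $N$
its mass $\lambda$ is at most $\Lambda_0+1$. Let $W_j$ count the heavy members
of $\cF$ of level $j$. Write $A_j$ for the image of $A$ in $G/K_j$, and put
\[
\lambda_j=\bbE W_j,\qquad\xi_j=\bbP[W_j=0\mid A_{j-1}].
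\]
The variable $W_j$ is a function of $A_j$, and
$\bbE[W_j\mid A_{j-1}]=\lambda_j$ by Lemma~\ref{lem:indep}. We will show that
\begin{equation}
\label{eq:sum}
\sum_j\bbE|\xi_j-e^{-\lambda_j}|=o(1).
\end{equation}

Consider a level $j$ that meets $\cF$. Put $V=K_{j-1}/K_j$, $s=|V|$ and
$Q=G/K_{j-1}$. A maximal subgroup containing $K_{j-1}$ either contains $K$ or
lies in $\cF$. So the maximal subgroups of $Q$ have mass at most
$\Lambda_2:=2^d+\Lambda_0+1$. By Lemma~\ref{lem:binomial}(3), the probability
that $t$ random elements fail to generate $Q$ is at most
$2^{d-t}+(\Lambda_0+1)(1+\eps)^{-\eps N}$. Thus $Q$ is quickly generated once
$N$ is large.

For a class of level $j$, the image of $K_{j-1}$ in the corresponding
primitive quotient $L$ is a minimal normal subgroup $B$, and $L/B$ is a
quotient of $Q$. Apply Proposition~\ref{prop:isolated} within each class, and
Lemma~\ref{lem:indep} to pairs from different classes. This gives
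$\bbE[W_j\one_{\{W_j\geq2\}}]\leq\lambda_j^2+o(\lambda_j)$. Since
$0\leq\one_{\{W_j=0\}}-(1-W_j)\leq W_j\one_{\{W_j\geq2\}}$, we obtain
\begin{equation}
\label{eq:small}
\bbE|\xi_j-e^{-\lambda_j}|\leq2\lambda_j^2+o(\lambda_j).
\end{equation}

Next we show that, uniformly in $j$,
\begin{equation}
\label{eq:each}
\bbE|\xi_j-e^{-\lambda_j}|=o(1).
\end{equation}
If $V$ is nonabelian, apply Lemma~\ref{lem:nonabelian} to $G/K_j$. The class
whose core is the centralizer of $V$ has mass $o(1)$. If there are $k\geq1$
other classes of level $j$, then $s$ is admissible and
$\binom k2p_s\leq\Lambda_2$. Their mass is at most
\[
ks^ap_s\leq s^a\bigl(p_s+\sqrt{2\Lambda_2p_s}\bigr)=o(1).
\]
So $\lambda_j=o(1)$, and \eqref{eq:each} follows from \eqref{eq:small}.

If $V$ is abelian, the subgroups of level $j$ give complements to $V$, so
$G/K_j\cong V\rtimes Q$. Those in $\cF$ are the zero sets of the cocycles
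$(v,x)\mapsto v-z(x)$, where $z$ ranges over some set of cocycles $Q\to V$.
These cocycles restrict to the identity on $V$, so Lemma~\ref{lem:abelian}
applies and gives $\bbE\xi_j=e^{-\lambda_j}+o(1)$. Apply the lemma again to
the group $(V\oplus V)\rtimes Q$ and the cocycles $v_1-z(x)$ and $v_2-z(x)$,
with $z$ ranging over the same set. Given the image of a random tuple in $Q$,
its two $V$-components are independent. Hence
$\bbE\xi_j^2=e^{-2\lambda_j}+o(1)$. The variance of $\xi_j$ is therefore
$o(1)$, which proves \eqref{eq:each}.

Fix $\kappa>0$. By \eqref{eq:small}, the levels with $\lambda_j\leq\kappa$
contribute at most $(2\kappa+o(1))(\Lambda_0+1)$ to the sum in \eqref{eq:sum}.
There are at most $(\Lambda_0+1)/\kappa$ other levels, and \eqref{eq:each}
applies to each. As $\kappa$ is arbitrary, \eqref{eq:sum} follows.

Let $u_j$ be the probability that no maximal subgroup containing $K$ is heavy
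and $W_1=\dots=W_j=0$. This event is determined by $A_j$. Conditioning on
$A_{j-1}$ gives $|u_j-e^{-\lambda_j}u_{j-1}|\leq\bbE|\xi_j-e^{-\lambda_j}|$.
Hence $u_r=u_0e^{-\lambda}+o(1)$. If $\Lambda\leq\Lambda_0$, this is the
assertion. Otherwise $\Lambda\geq\lambda>\Lambda_0$, and both the probability
to be estimated and $u_0e^{-\Lambda}$ are at most $e^{-\Lambda_0}+o(1)$. Since
$\Lambda_0$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Take $t=\lfloor(1-\delta)N\rfloor+1$, so that $A$ is $\delta$-robust exactly
when no maximal subgroup is heavy. Apply Theorem~\ref{thm:relative} with $K=G$
and with $\eps/2$ in place of $\eps$.
\end{proof}

\subsection{GV families}

From now on $t=\lfloor(1-\delta)N\rfloor+1$. Given $\delta$ and $\rho$, we
abbreviate $P_i=P_{G_i}(N_i,\delta)$ and
$\Lambda^{(i)}=\Lambda_{G_i}(N_i,\delta)$.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
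We have $N_i\to\infty$. If $\delta<1-1/q_\cG$, Theorem~\ref{thm:poisson} gives
$P_i=e^{-\Lambda^{(i)}}+o(1)$, and both assertions follow. If
$\delta>1-1/q_\cG$, then infinitely many $G_i$ have a subgroup of index
$q_\cG$. It is heavy with probability tending to $1$, so $\cG$ is not
$(\delta,\rho)$-GV.

Suppose that $\delta=1-1/q$, where $q=q_\cG<\infty$. We must show that
$P_i\to0$ along some subsequence if and only if $\Lambda^{(i)}\to\infty$ along
some subsequence. After passing to further subsequences, it suffices to prove
that $P_i\to0$ is equivalent to $\Lambda^{(i)}\to\infty$ in two cases: when
$m_q(G_i)\to\infty$, and when $m_q(G_i)=m$ is constant. We may assume that
$q(G_i)\geq q$ for all $i$.

In the first case, $\Lambda^{(i)}\to\infty$ because $p_q\to1/2$. The maximal
subgroups of index $q$ have at least $m_q(G_i)/q^a$ different cores. Choosing
one subgroup for each core, we obtain $P_i\to0$ from Lemma~\ref{lem:indep} and
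Chebyshev's inequality.

In the second case, let $K_i\trianglelefteq G_i$ be the intersection of the
maximal subgroups of index $q$, with $K_i=G_i$ if $m=0$. Its index is at most
$q^m$. For large $i$, every $s>q$ is admissible with $\eps=1/(q^2+q)$, so
Theorem~\ref{thm:relative} applies. The mass $\Lambda$ there differs from
$\Lambda^{(i)}$ by a bounded amount. It remains to bound from below the
probability that no maximal subgroup containing $K_i$ is heavy.

There are boundedly many such subgroups, and those of index greater than $q$
are heavy with probability $o(1)$. For each of the finitely many possible
groups $G_i/K_i$, the $m$ variables $(|A\cap M|-N_i/q)/\sqrt{N_i}$, with $M$
of index $q$, converge jointly to a centered Gaussian vector. Its variances
are positive, and its covariances are $1/[G_i:M\cap M']-1/q^2\geq0$. By
Slepian's inequality \cite{Sle}, a centered Gaussian vector of this kind has
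all $m$ coordinates negative with probability at least $2^{-m}$. This is the
required lower bound.
\end{proof}

For the remaining proofs we recall from \cite[Lemmas~2.1 and~2.2]{BL} that if
$0<\delta<1-1/q$ and $s\geq q$, then
\begin{equation}
\label{eq:entropy}
p_s\leq s^{-N(1-H_s(\delta))},\qquad
1-H_s(\delta)\geq h:=1-H_q(\delta)>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Choose an integer $q\leq q_\cG$ with $\delta<1-1/q$, and let $\rho_0$ be the
lower limit in the statement. If $\rho<\rho_0$, there is a $\gamma>0$ such
that $\cM_\delta(G_i)\leq(1-\gamma)N_i$ for large $i$. By \eqref{eq:entropy},
$\Lambda^{(i)}\leq\sum_{s\geq2}s^{-\gamma hN_i}\to0$. Hence
$\bbP_\cG(\delta,\rho)=1$.

The functions $H_s$ are Lipschitz near $\delta$, uniformly in $s\geq2$.
Therefore, uniformly in $s$,
\[
p_s\geq\bbP[\Bin(N,1/s)=t]
=\bbP[\Bin(N,\tau)=t]\,s^{-N(1-H_s(1-\tau))}
\geq s^{-N(1-H_s(\delta))-O(\log N)}.
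\]
If $\rho>\rho_0$, there is a $\gamma>0$ such that
$\cM_\delta(G_i)\geq(1+\gamma)N_i$ along a subsequence. For an index $s$
attaining the maximum, $m_s(G_i)p_s\geq s^{\gamma hN_i-O(\log N_i)}\to\infty$.
So $\bbP_\cG(\delta,\rho)=0$ by Theorem~\ref{thm:char}.

Finally, if $1-\delta<\rho<1$, then $t<r_i$ for large $i$ and no $N_i$-tuple
is $\delta$-robust. The first paragraph thus forces $\rho_0\leq1-\delta<1$,
and $R_\cG(\delta)=\rho_0$.
\end{proof}

The proof of the last theorem is elementary and does not use the Poisson law.

\begin{proof}[Proof of Theorem~\ref{thm:range}]
(1) If $\delta>\liminf\delta^*(G_i)$, infinitely many $G_i$ have no
$\delta$-robust tuple. If $\delta>1-1/q^\infty_\cG$, there is a subsequence
with $r_i\to\infty$ and $q(G_i)=q^\infty_\cG$, and $P_i\to0$ along it by the
law of large numbers. This proves the upper bound.

Let $\delta$ be less than both quantities. Choose integers $q$ and $r$ such
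that $\delta<1-1/q$, and such that $q(G_i)\geq q$ whenever $r_i\geq r$. Let
$K_i$ be the intersection of the maximal subgroups of index less than $q$, so
that $K_i=G_i$ when $r_i\geq r$. A free group of rank $r$ has finitely many
subgroups of index less than $q$, so the groups $G_i/K_i$ have bounded order.
For large $i$, each nontrivial $G_i/K_i$ has a tuple of detection probability
greater than $\delta$. Repeating and padding it gives $\delta$-robust tuples
of every length at least $N_0$, where $N_0$ does not depend on $i$.

Let $\alpha$ be a uniform PMSG exponent, and take $\rho$ so small that
$1/\rho\geq N_0$ and $h/\rho\geq\alpha+3$. By Lemma~\ref{lem:indep} and
\eqref{eq:entropy}, given the image of the tuple in $G_i/K_i$, some maximal
subgroup not containing $K_i$ is heavy with probability at most
$\sum_{s\geq2}s^{-3}<1/2$. Hence $P_i\geq\frac12|G_i/K_i|^{-N_i}$ for large
$i$. This is bounded away from zero, since either $K_i=G_i$ or
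$N_i\leq\lceil r/\rho\rceil$.

(2) By Theorem~\ref{thm:BL} and part (1), it suffices to show that
$\delta^*(G_i)\to1$ if and only if $n(G_i)\to\infty$. In a noncyclic group of
order $n$, some element occupies a proportion at least $1/n$ of any given
tuple, and it generates a proper subgroup. Thus $\delta^*(G)\leq1-1/n(G)$.

Conversely, suppose that $n(G)>(q!)^2$. The maximal subgroups of index less
than $q$ are then normal, with distinct prime indices. So the quotient of $G$
by their intersection $K$ is cyclic. List the elements of a coset generating
$G/K$ as a tuple. It avoids every maximal subgroup containing $K$, and meets
every other maximal subgroup in proportion at most $1/q$. Hence
$\delta^*(G)\geq1-1/q$.
\end{proof}

\section{Examples}
\label{sec:examples}

For the direct powers of a nonperfect group $H$, \cite[Corollary~5.4]{BL}
gives the lower bound $1-H_{q(H)}(\delta)$ for the rate. We now find its
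value.

\begin{corollary}[Direct powers of nonperfect groups]
\label{cor:powers}
Let $H$ be a finite nonperfect group and $\cG=(H^m)_{m\geq1}$. Let $p^{d_p}$
be the order of the largest elementary abelian $p$-quotient of $H$, and put
$d=\max_pd_p$. For $0<\delta<1-1/q(H)$,
\[
R_\cG(\delta)=\min_{p:\,d_p>0}\frac d{d_p}\bigl(1-H_p(\delta)\bigr).
\]
\end{corollary}

\begin{proof}
A proper subgroup of $H^m$ meets some direct factor properly, so
$q(H^m)=q(H)$. There are $(p^{d_pm}-1)/(p-1)$ normal maximal subgroups of
index $p$. The primitive quotient attached to a nonnormal maximal subgroup has
trivial center. The images of the direct factors in it are normal, and any two
intersect centrally, hence trivially. By Baer's theorem at most two images are
nontrivial. So there are $O(m^2)$ nonnormal maximal subgroups. It follows that
\[
\cM_\delta(H^m)=m\max_{p:\,d_p>0}\frac{d_p}{1-H_p(\delta)}+O(\log m).
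\]
We have $\rk(H^m)\geq dm$, and a union bound over the maximal subgroups gives
$\rk(H^m)\leq dm+O(\log m)$. Apply Theorem~\ref{thm:rate}.
\end{proof}

For $H=C_2^2\times C_3^3$ the rate is
$\min\{\frac32(1-H_2(\delta)),\,1-H_3(\delta)\}$. For every $0<\delta<1/2$,
this lies strictly between the bounds $1-H_2(\delta)$ and $1-\delta$ of
Theorem~\ref{thm:BL}.

For powers of a simple group, the rate vanishes at the Plotkin limit, and
below that limit the success probability at the critical rate is $1$
\cite[Theorem~1.10]{BL}. Neither statement extends to general families.

\begin{example}[The Plotkin limit]
The family $G_k=C_2\times C_3^k$ has the same parameters $\mu_\cG=1$,
$q_\cG=2$ and $\rk_\cG=\infty$ as the family $\bbF_2^k$. However,
$R_\cG(\delta)=1-H_3(\delta)$ for $0<\delta<1/2$. If $\rho<1-H_3(1/2)$, then
Theorem~\ref{thm:relative} with $K=C_3^k$ gives $\bbP_\cG(1/2,\rho)=1/2$. So
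the family is GV at the Plotkin limit. Here $\Lambda_\cG(1/2,\rho)=1/2$, which
shows that the formula of Theorem~\ref{thm:poisson} does not extend to
$\delta=1-1/q(G)$.
\end{example}

\begin{example}[The critical rate]
Given $0<\lambda<\infty$, use the prime number theorem to choose primes
$p=p(k)$ with $\binom{2k}{k+1}/p^2\to\lambda$, and let $G_k=\bbF_p^k$. For
$\delta=\rho=1/2$ we have $N=2k$ and $t=k+1$, and
\[
\Lambda_{G_k}(2k,1/2)=(1+o(1))\,p^{k-1}\binom{2k}{k+1}p^{-k-1}
\longrightarrow\lambda.
\]
Thus $\bbP_\cG(1/2,1/2)=e^{-\lambda}$.
\end{example}

Finally, the lower bound on $\delta$ in Theorem~\ref{thm:poisson} cannot be
omitted.

\begin{example}
Let $G=\bbF_2^N$ and $\delta=1/N$. An $N$-tuple is $\delta$-robust exactly
when it is a basis. Hence $P_G(N,\delta)\to\prod_{j\geq1}(1-2^{-j})=0.288\ldots$,
whereas $e^{-\Lambda_G(N,\delta)}\to e^{-1}=0.367\ldots$.
\end{example}

\end{document}
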